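# Optimal estimation and forecasting for beta-mixed models of grouped binary data with unknown misclassification levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies the beta-binomial and beta-logistic models with misclassified responses. Pashkevich and Kharin (2004) proved that consistent estimation is possible when the two distortion levels are known, and treated unknown levels numerically. Here the levels are unknown, and the local minimax risk of every parameter is determined up to constant factors. The results hold for any number $k$ of clusters and any cluster sizes of at least four. The beta parameters are assumed to lie in a compact set, the levels to be bounded away from $1/2$, and the covariates to be bounded and non-degenerate. In the beta-binomial model with $n$ trials and first shape parameter $\alpha<2$, the optimal error for the false positive level $\varepsilon_0$ has order
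$$k^{-1/\alpha}+k^{-1/2}\big(1/n+\sqrt{\varepsilon_0/n}\,\big)^{1-\alpha/2}.$$
This improves on the method of moments by an unbounded factor as $k$ and $n$ grow. One estimator attains all the rates. The exact orders of the classical beta-binomial maximum likelihood bias and, for comparable cluster sizes, of the minimax forecasting regret are also found.

## 1 Introduction

Beta mixing is a standard description of heterogeneity between groups of binary observations. Its two common forms are the beta-binomial model (BBM) and the beta-logistic model (BLM), in which the beta parameters depend on covariates.

Pashkevich and Kharin (2004), cited below as PK, studied both models under random misclassification. They derived the distribution of the distorted counts, first-order expansions of the bias of the classical estimators, and the Bayes predictor. Their main estimation results for the BBM (Theorems 4 and 5) give consistency for a fixed cluster size and *known* distortion levels. For unknown levels they proposed a moment algorithm (MMS) and a likelihood algorithm (MLS), which they assessed by simulation.

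The distorted BBM coincides with the four-parameter beta-binomial model of test theory (Lord 1965). Explicit moment estimators for that model (Lord 1965; Hanson 1991) give identifiability from four trials and the rate $k^{-1/2}$. To our knowledge, this is the best rate previously available for unknown levels.

The levels determine the endpoints of the mixing distribution, so the problem is related to endpoint estimation. Without observation noise, a density that behaves like $t^{\alpha-1}$ near an endpoint gives the rates $k^{-1/\alpha}$, $(k\log k)^{-1/2}$ and $k^{-1/2}$ for $\alpha<2$, $\alpha=2$ and $\alpha>2$ respectively (Woodroofe 1972; Ibragimov and Has'minskii 1981; Smith 1985; Hall and Wang 2005). Additive noise was considered by Goldenshluger and Tsybakov (2004) and Leng et al. (2019). Binomial noise differs in that its size depends on the number of trials and on the unknown endpoint itself. Rates involving both sample sizes are known for nonparametric binomial mixtures (Vinayak et al. 2019; Lee and Kennedy 2026), but they concern the mixing distribution or its density at an interior point.

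This paper replaces the consistency theorems of PK by finite-sample optimality theorems with unknown levels. The key new result is a two-sided bound for the Hellinger distance between distorted distributions. It is uniform in the cluster size and in the levels, including zero levels. The passage from this bound to an estimator follows the testing method of Le Cam (1973) and Birgé (2006), with the test statistic of Suresh (2020).

Section 2 states the assumptions. Sections 3 and 4 treat estimation in the BBM and the BLM, and Section 5 treats forecasting. Section 6 interprets the rates in the case study of PK, and Section 7 concludes. All proofs are in the Mathematical Appendix.

## 2 Mathematical models and research problems

There are $k$ independent clusters. Cluster $i$ has a success probability $p_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$ and $n_i$ conditionally independent binary responses. Independently of everything else, a zero is recorded as a one with probability $\varepsilon_0$, and a one is recorded as a zero with probability $\varepsilon_1$. The recorded numbers of successes $x_i$ are sufficient, and
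$$x_i\mid p_i\sim\mathrm{Bin}(n_i,Q_i),\qquad Q_i=\varepsilon_0+\lambda p_i,\qquad \lambda=1-\varepsilon_0-\varepsilon_1. \tag{1}$$
The two models are specified as follows.

- **BBM:** $\alpha_i=\alpha$, $\beta_i=\beta$, $n_i=n$, with parameter $\theta=(\alpha,\beta,\varepsilon_0,\varepsilon_1)$.
- **BLM:** $\alpha_i=\exp(Z_i^Ta)$, $\beta_i=\exp(Z_i^Tb)$ for known $Z_i\in\mathbb R^m$, with parameter $\theta=(a,b,\varepsilon_0,\varepsilon_1)$.

Fix $M>2$ and $0<\bar\varepsilon<1/2$. The following assumptions are in force throughout and define the parameter set $\Theta$.

**A1.** All $n_i\ge4$, and $\varepsilon_0,\varepsilon_1\in[0,\bar\varepsilon]$.

**A2.** In the BBM, $(\alpha,\beta)\in[1/M,M]^2$.

**A3.** In the BLM, $\|Z_i\|\le M$ and the least eigenvalue of $k^{-1}\sum_iZ_iZ_i^T$ is at least $1/M$. The vector $(a,b)$ ranges over a fixed compact box with nonempty interior, on which all $\alpha_i,\beta_i\in[1/M,M]$.

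Four trials are necessary in the BBM. For $n\le3$ there are at most three free probabilities, and no continuous map from an open subset of $\mathbb R^4$ to $\mathbb R^3$ is injective.

Two problems are considered:

(i) How large is the bias caused by ignoring the misclassifications when the cluster size is arbitrary?

(ii) What is the best possible accuracy of estimation and forecasting when the levels are unknown?

The symbols $\lesssim,\gtrsim,\asymp$ denote inequalities up to positive constants. Unless stated otherwise, these constants and the generic constants $c,C$ depend only on $M$, $\bar\varepsilon$, $m$ and the box in A3. Let $P_{i,\theta}$ be the law of $x_i$, written $P_\theta$ in the BBM. Put
$$H^2(P,P')=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2,\qquad \mathcal H^2(\theta,\theta')=\sum_{i=1}^kH^2(P_{i,\theta},P_{i,\theta'}).$$
Local minimax risks are taken over $U(\theta)=\{\theta'\in\Theta:\mathcal H(\theta,\theta')\le1\}$.

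The results are expressed through two functions:
$$h_n(\varepsilon)=\frac1n+\sqrt{\frac\varepsilon n},\qquad J_\alpha(s)=\int_0^1\frac{t^{\alpha-1}}{(s+t)^2}\,dt,\quad 0<s\le2.$$
The first is the resolution of a binomial proportion near $\varepsilon$. In the BBM we write $h_j=h_n(\varepsilon_j)$. For fixed $\alpha$, the order of $J_\alpha(s)$ is $s^{\alpha-2}$, $\log(1+1/s)$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

## 3 Optimal estimation of the beta-binomial model

**Distorted beta-binomial distribution.** Theorem 1 of PK gives a formula for $P_\theta$. The following theorem determines its sensitivity to any change of the four parameters.

**Theorem 1** *For all $n\ge4$ and $\theta,\theta'\in\Theta$, with $d_j=|\varepsilon_j-\varepsilon_j'|$,*
$$H^2(P_\theta,P_{\theta'})\asymp(\alpha-\alpha')^2+(\beta-\beta')^2+d_0^2J_\alpha(d_0+h_0)+d_1^2J_\beta(d_1+h_1). \tag{2}$$

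**Robustness of the classical estimator.** Consider the maximum likelihood (ML) estimator over $[1/M,M]^2$ that ignores the misclassifications. As $k\to\infty$ with $n$ fixed, it approaches the set of maximizers of
$$\Lambda_\theta(\alpha',\beta')=E_\theta\log P_{(\alpha',\beta',0,0)}(x_1).$$

**Theorem 2** *Let $n\ge4$ and $\theta\in\Theta$, with $\alpha,\beta\in[2/M,M/2]$. Every maximizer $(\alpha^*,\beta^*)$ of $\Lambda_\theta$ on $[1/M,M]^2$ satisfies*
$$|\alpha^*-\alpha|+|\beta^*-\beta|\asymp\varepsilon_0J_{\alpha+1}(\varepsilon_0+1/n)+\varepsilon_1J_{\beta+1}(\varepsilon_1+1/n). \tag{3}$$

For fixed $\alpha<1$, the first term has order $\min(\varepsilon_0n^{1-\alpha},\varepsilon_0^\alpha)$. The linear dependence found for fixed $n$ in Theorem 3 of PK therefore ends at $\varepsilon_0\asymp1/n$. Beyond that point, false positives cause a bias of order $\varepsilon_0^\alpha$.

**Estimation with unknown distortion levels.** Choose a maximal set $\mathcal N\subset\Theta$ whose points are at mutual $\mathcal H$-distance at least 1. For $\theta,\theta'\in\mathcal N$ put
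$$T(\theta,\theta')=\sum_{i=1}^k\frac{P_{i,\theta}(x_i)-P_{i,\theta'}(x_i)}{P_{i,\theta}(x_i)+P_{i,\theta'}(x_i)},$$
and define
$$\mathcal D(\theta)=\max\{\mathcal H(\theta,\theta'):\theta'\in\mathcal N,\ T(\theta,\theta')\le0\},\qquad \hat\theta\in\arg\min_{\theta\in\mathcal N}\mathcal D(\theta). \tag{4}$$
The proofs show that $|\mathcal N|\lesssim k^C$, whatever the cluster sizes.

Put
$$\Psi_0(d)=kd^2J_\alpha(d+h_0),\qquad \Psi_1(d)=kd^2J_\beta(d+h_1),$$
$$r_j=r_j(\theta)=\max\{d\in[0,1]:\Psi_j(d)\le1\}. \tag{5}$$
The main result is as follows.

**Theorem 3** *For all $k\ge1$, $n\ge4$ and $\theta\in\Theta$, the estimator (4) satisfies*
$$\sup_{\theta'\in U(\theta)}E_{\theta'}(\hat\alpha-\alpha')^2\lesssim\frac1k,\qquad \sup_{\theta'\in U(\theta)}E_{\theta'}(\hat\beta-\beta')^2\lesssim\frac1k,$$
$$\sup_{\theta'\in U(\theta)}E_{\theta'}(\hat\varepsilon_j-\varepsilon_j')^2\lesssim r_j^2,\qquad j=0,1.$$
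*For every estimator, each of these four inequalities holds with $\gtrsim$ in place of $\lesssim$. With constants that also depend on $\alpha$,*
$$r_0\asymp\begin{cases}k^{-1/\alpha}+k^{-1/2}h_0^{1-\alpha/2},&\alpha<2,\\ \{k\log(1+\min(k,n))\}^{-1/2},&\alpha=2,\\ k^{-1/2},&\alpha>2.\end{cases} \tag{6}$$
*The same formula with $\beta$ and $h_1$ gives $r_1$.*

For $\alpha<2$ there are three regimes.

| Condition | Order of $r_0$ |
|---|---|
| $kh_0^\alpha\ge1$ and $n\varepsilon_0\le1$ | $k^{-1/2}n^{-(2-\alpha)/2}$ |
| $kh_0^\alpha\ge1$ and $n\varepsilon_0\ge1$ | $k^{-1/2}(\varepsilon_0/n)^{(2-\alpha)/4}$ |
| $kh_0^\alpha\le1$ | $k^{-1/\alpha}$ |

The order of the four-moment estimator does not improve with $n$. At an interior point of $\Theta$, it is a smooth function, not depending on $n$, of four averages of bounded statistics whose conditional means are $Q,\dots,Q^4$ (see (15) below). The delta method gives a variance of at least $k^{-1}\mathrm{Var}(\sum_lc_lQ^l)$, where the nonzero gradient $(c_l)$ does not depend on $n$. Its error therefore has exact order $k^{-1/2}$ in probability. In contrast, $r_0=o(k^{-1/2})$ whenever $\alpha\le2$ and $k,n\to\infty$.

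The MLS-estimator of PK, restricted to $\Theta$, is also optimal as long as the rates do not exceed the binomial resolution.

**Theorem 4** *Suppose that $r_j(\theta)\le Kh_j$ for $j=0,1$. Then any maximizer $\tilde\theta$ of $\sum_i\log P_{\theta'}(x_i)$ over $\theta'\in\Theta$ satisfies*
$$E_\theta\{(\tilde\alpha-\alpha)^2+(\tilde\beta-\beta)^2\}\lesssim1/k,\qquad E_\theta(\tilde\varepsilon_j-\varepsilon_j)^2\lesssim r_j^2,$$
*with constants that also depend on $K$.*

The condition always holds when $n\lesssim\sqrt k$. For fixed positive levels and fixed $\alpha,\beta<2$, it holds when $n\lesssim k^{2/\max(\alpha,\beta)}$.

## 4 Optimal estimation of the beta-logistic model

Definition (4) applies to the BLM without change. Define $r_j$ by (5), now with
$$\Psi_0(d)=d^2\sum_{i=1}^kJ_{\alpha_i}\big(d+h_{n_i}(\varepsilon_0)\big),\qquad \Psi_1(d)=d^2\sum_{i=1}^kJ_{\beta_i}\big(d+h_{n_i}(\varepsilon_1)\big).$$
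The covariates need not repeat, and the sizes $n_i\ge4$ may be arbitrarily unbalanced.

**Theorem 5** *For every $\theta\in\Theta$, the minimax mean square error over $U(\theta)$ has order $1/k$ for each coordinate of $(a,b)$, and order $r_j^2$ for $\varepsilon_j$. The estimator (4) attains all these orders.*

*More generally, let the $x_i$ be independent with arbitrary laws $R_i$ on $\{0,\dots,n_i\}$. Take $\theta\in\Theta$ and put $\varrho^2=\sum_iH^2(R_i,P_{i,\theta})$. For each $u\ge0$, with probability at least $1-Ce^{-cu^2}$,*
$$\|\hat a-a\|+\|\hat b-b\|\lesssim\frac{1+\varrho+u}{\sqrt k},\qquad |\hat\varepsilon_j-\varepsilon_j|\lesssim(1+\varrho+u)^{2M}r_j.$$

In particular, the rates are unchanged if a bounded number of clusters have arbitrary distributions.

## 5 Optimal forecasting for beta-mixed hierarchical models

Let $\mu_{i,\theta}(x)=E_\theta(p_i\mid x_i=x)$. This is the Bayes predictor in Theorem 10 of PK, and it requires the true parameter. The regret of a forecast $\hat p_i$ based on all the data is
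$$\mathcal R_\theta(\hat p_i)=E_\theta(\hat p_i-p_i)^2-E_\theta(\mu_{i,\theta}(x_i)-p_i)^2=E_\theta(\hat p_i-\mu_{i,\theta}(x_i))^2.$$

**Theorem 6** *In either model, let cluster $i$ satisfy $\max_ln_l\le Mn_i$, which is automatic in the BBM. Then for every $\theta\in\Theta$,*
$$\inf_{\hat p_i}\ \sup_{\theta'\in U(\theta)}\mathcal R_{\theta'}(\hat p_i)\asymp r_0^2+r_1^2.$$
*The forecast $\mu_{i,\hat\theta}(x_i)$ attains this order.*

In the BBM the Bayes risk has order $1/n$. The forecast $(x_i/n-\varepsilon_0)/\lambda$ bounds it from above. The Bayes risk for undistorted data, $\alpha\beta/\{(\alpha+\beta)(\alpha+\beta+1)(\alpha+\beta+n)\}$, bounds it from below.

Now fix $\theta$, put $\nu=\max(\alpha,\beta)$, and let $k\to\infty$ with $n=n_k$. By (6), the minimax regret is negligible relative to the Bayes risk if and only if
$$n=o(k^{2/\nu})\ \text{ for }\nu<2,\qquad n=o(k\log k)\ \text{ for }\nu=2,\qquad n=o(k)\ \text{ for }\nu>2.$$

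## 6 Application example

For the television audience data in Table 6 of PK, the MLS fits have $0.10\le\alpha\le0.15$ and $\beta>2$. In such a model the two levels behave differently. For $\alpha=0.15$, Theorem 3 gives
$$r_0\asymp k^{-20/3}+k^{-1/2}h_0^{0.925},\qquad r_1\asymp k^{-1/2}.$$
Longer viewing records thus improve the order of accuracy for false positives but not for false negatives. By Theorem 6, the false negatives determine the order of the forecasting regret. These statements concern orders only and are not numerical error bounds for that data set.

## 7 Conclusion

Under A1–A3, the optimal accuracy of estimation with unknown distortion levels has been found for both models and for all sample sizes. The optimal forecasting regret has been found for comparable cluster sizes. The rates change at shape parameter 2, while the bias of the classical beta-binomial ML-estimator changes at shape parameter 1. Exact constants, and the behaviour of the MLS-estimator outside the range of Theorem 4, are not determined here.

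## Mathematical Appendix

**Basic notation.** Put $\gamma=1/M<1/2$. For a single cluster we drop the index $i$, write $X$ for the count, and put $y=x/n$. The symbol $E_q$ denotes expectation for $X\sim\mathrm{Bin}(n,q)$. The reflection
$$(x,p,\alpha,\beta,\varepsilon_0,\varepsilon_1)\mapsto(n-x,1-p,\beta,\alpha,\varepsilon_1,\varepsilon_0)$$
preserves the model, so statements about $\beta,\varepsilon_1$ follow from those about $\alpha,\varepsilon_0$.

We use two standard facts. If $G(q)=E_q\varphi(X)$, then $G'(q)=nE\{\varphi(Y+1)-\varphi(Y)\}$ with $Y\sim\mathrm{Bin}(n-1,q)$. Also, by the Cauchy–Schwarz inequality,
$$|E_P\varphi-E_{P'}\varphi|\le H(P,P')\big\{(E_P\varphi^2)^{1/2}+(E_{P'}\varphi^2)^{1/2}\big\}. \tag{7}$$

**Elementary bounds.** The function $J_\alpha(s)$ decreases, $s^2J_\alpha(s)$ increases, and $1\lesssim J_\alpha(s)\lesssim s^{-2}$. Splitting the integrals at $\min(s,1/2)$ and $1/2$ gives
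$$J_\alpha(s)\asymp\int_0^1(s+t)^{\alpha-3}dt\asymp E(s+p)^{-2},\qquad J_{\alpha+1}(s)\asymp E(s+p)^{-1}. \tag{8}$$
For $0<\kappa\le1$, a change of variable gives $J_\alpha(\kappa s)\le\kappa^{\alpha-2}J_\alpha(s)+\int_\kappa^1t^{\alpha-3}dt$. Since $\alpha\ge\gamma$, this inequality and its version for $\alpha+1$ yield
$$J_\alpha(\kappa s)\lesssim\kappa^{\gamma-2}J_\alpha(s),\qquad J_{\alpha+1}(\kappa s)\lesssim\kappa^{\gamma-1}J_{\alpha+1}(s). \tag{9}$$
If $d=|\varepsilon-\varepsilon'|$, then $|h_n(\varepsilon)-h_n(\varepsilon')|\le\sqrt{d/n}\le(d+1/n)/2$. Hence $d+h_n(\varepsilon)\asymp d+h_n(\varepsilon')$.

Let $X\sim\mathrm{Bin}(n,q)$ with $q=\varepsilon+t$ and $t\ge0$, and put $h=h_n(\varepsilon)$. Then $q/n\le h(h+t)$. The Chernoff bound $\exp\{-nu^2/(2q)\}$ and the inequality $u^2/(h+2u)\ge u/2-h/4$ give
$$\mathrm{Var}(X/n)\le h(h+t),\qquad P(X/n\le q-u)\le2e^{-u/(4h)}\quad(u\ge t/2). \tag{10}$$
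Define
$$W_\varepsilon(x)=\frac{(\varepsilon-y)_+}{h},\qquad V_\varepsilon(x)=\frac1{h+(y-\varepsilon)_+}+\frac{W_\varepsilon(x)}h.$$
Taking $u=t+wh$ and $u=t/2$ in (10), we obtain
$$P(W_\varepsilon>w)\le2e^{-t/(4h)-w/4},\qquad E_{\varepsilon+t}V_\varepsilon^4\lesssim(h+t)^{-4}. \tag{11}$$

**Lemma** *For all $n\ge4$, $0\le x\le n$ and all BBM parameters $\theta\in\Theta$,*
$$|\partial_{\varepsilon_0}\log P_\theta(x)|\lesssim V_{\varepsilon_0}(x),\qquad |\partial_\alpha\log P_\theta(x)|\lesssim\log(2+V_{\varepsilon_0}(x)),$$
$$|\partial_{\varepsilon_0}\mu_\theta(x)|\lesssim1,\qquad |\partial_\alpha\mu_\theta(x)|\lesssim h_0.$$

*Proof.* **Step 1: shape of the likelihood.** Let $z$ be the point of $I=[\varepsilon_0,1-\varepsilon_1]$ nearest to $y$. Put
$$D=|y-z|,\qquad \sigma=\frac1n+\sqrt{\frac{z(1-z)}n},\qquad \tau=\frac{\sigma^2}{\sigma+D}\le\sigma\le\frac12.$$
Let $g(q)$ be $q^x(1-q)^{n-x}$ divided by its value at $z$, and let $\ell=\log g$. For $q\in I$ write $u=|q-z|$. We claim that
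$$g(q)+\tau|g'(q)|\lesssim e^{-cu/\tau},\qquad g(q)\gtrsim1\quad\text{if }u\le\tau/8. \tag{12}$$

The function $\ell$ is concave and decreases away from $z$. Moreover,
$$|\ell'(q)|=\frac{n(D+u)}{q(1-q)}\ge\frac{D+u}{\sigma(\sigma+u)}.$$
Since $D+\tau\ge(D+\sigma)/2$, we have $|\ell'|\ge\kappa/(4\tau)$ at $u=\kappa\tau$ for $0<\kappa\le1$. Concavity then gives $g\lesssim e^{-u/(4\tau)}$.

Next, $|\ell'|\lesssim1/\tau$ for $u\le\tau/8$. If $1\le x\le n-1$, then $z(1-z)\ge1/(2n)$, because $1/2\in I$. Hence $\sigma\le4z(1-z)$ and $\sigma^2\le6z(1-z)/n$. It follows that $q(1-q)\ge z(1-z)/2$ and $|\ell'|\le12/\tau$. If $x=0$, then $z=D=\varepsilon_0$, $\tau\le2/n$ and $|\ell'|\le3n$. The case $x=n$ is symmetric. This proves the lower bound in (12), and the bound on $g'$ for $u\le\tau/8$.

It remains to bound $g'$ on a side of $z$ that extends beyond $u=\tau/8$. There $\chi(w)=\tau|g'(z\pm\tau w)|$ is log-concave, being a product of nonnegative powers of affine functions. Also $\int\chi\le1$, and $\chi\asymp1$ on $[1/16,1/8]$. Log-concavity gives $\chi(w)\lesssim e^{Cw}$ for $w\ge1/8$.

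Put $w_1=1/8+2/\chi(1/8)\lesssim1$. If $w_1$ lies in the domain of $\chi$, then $\chi(w_1)\le\chi(1/8)/2$, since otherwise $\int\chi>1$. Log-concavity now gives exponential decay beyond $w_1$. This proves (12).

**Step 2: posterior integrals.** Put
$$p_*=(z-\varepsilon_0)/\lambda,\quad v=p_*+\tau,\quad \bar v=1-p_*+\tau,$$
$$f(p)=p^{\alpha-1}(1-p)^{\beta-1},\qquad \tilde g(p)=g(\varepsilon_0+\lambda p).$$
For $0<\rho\le1$, the integral of $f$ over $[p_*-\rho,p_*+\rho]\cap[0,1]$ has order
$$\rho(p_*+\rho)^{\alpha-1}(1-p_*+\rho)^{\beta-1}.$$
To check this, assume $p_*\le1/2$ by symmetry. If $\rho\le p_*/2$, then $f\asymp p_*^{\alpha-1}$ on the interval. Otherwise the interval lies in $[0,3\rho]$ and contains $[p_*+\rho/8,p_*+\rho/4]$, so the integral has order $\rho^\alpha$.

Summing over shells of width $\tau$ and using (12) gives
$$Z:=\int_0^1f\tilde g\asymp\tau v^{\alpha-1}\bar v^{\beta-1},\qquad \int_0^1\Big(1+\frac{|p-p_*|}\tau\Big)^2f\tilde g\lesssim\tau v^{\alpha-1}\bar v^{\beta-1}. \tag{13}$$
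The same argument applies with $\alpha-\gamma/2$ in place of $\alpha$. The posterior density of $p$ is $f\tilde g/Z$. Since $|\log t|\lesssim|t-1|(1+t^{-\gamma/4})$ for $t>0$, the two versions of (13) imply
$$\mu_\theta(x)\lesssim v,\qquad \mathrm{Var}(p\mid x)\lesssim\tau^2,\qquad E\{\log^2(p/v)\mid x\}\lesssim\tau^2/v^2. \tag{14}$$

We also have $1/v\lesssim V_{\varepsilon_0}(x)$. If $y<\varepsilon_0$, then $\sigma\asymp h_0$ and $1/v=1/\sigma+D/\sigma^2$. If $y\in I$ and $y\le3/4$, then $v\gtrsim y-\varepsilon_0+h_0$. In the remaining cases $v\ge1/4$, while $V_{\varepsilon_0}\ge1/2$ always.

**Step 3: derivatives.** The score for $\varepsilon_0$ is
$$S=\frac1{\lambda Z}\int_0^1(1-p)f(p)\tilde g'(p)\,dp.$$
Integrate by parts on $[\tau,1]$ only. The boundary term at 1 vanishes. By (12), the integral over $[0,\tau]$ and the boundary term at $\tau$ are $O(\tau^{\alpha-1}e^{-cp_*/\tau})$. This is $O(Z/v)$, because $v/\tau=1+p_*/\tau$ and $2/3\le1/\bar v\le2v/\tau$.

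The remaining integral is at most $C\int_\tau^1p^{-1}f\tilde g$ in absolute value. For $p\ge\tau$ we have $v/p\le2+|p-p_*|/\tau$, so (13) bounds it by $CZ/v$. Thus $|S|\lesssim1/v\lesssim V_{\varepsilon_0}(x)$.

Integration by parts on all of $[0,1]$ gives
$$\partial_{\varepsilon_0}\mu_\theta=\frac1{\lambda Z}\int_0^1p(1-p)f\tilde g'-\mu_\theta S=\frac{(\alpha+\beta)\mu_\theta-\alpha}\lambda-\mu_\theta S,$$
which is bounded by (14).

Next, $\partial_\alpha\log P_\theta(x)=E(\log p\mid x)-E\log p=O(1+|\log v|)$, which gives the second bound of the lemma. Finally,
$$|\partial_\alpha\mu_\theta|=|\mathrm{Cov}(p,\log p\mid x)|\lesssim\frac{\tau^2}{p_*+\tau}.$$
The last expression increases with $\tau$, and $\tau\le h_0+\sqrt{p_*h_0}$. It is therefore at most $2h_0$. ∎

***Proof of Theorem 1.*** **Upper bound.** Change one coordinate at a time. The beta family has bounded Fisher information on $[1/M,M]^2$, and passing from $p$ to $X$ cannot increase $H$. A change of shapes therefore costs at most $C(|\alpha-\alpha'|+|\beta-\beta'|)$ in $H$.

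Now let only $\varepsilon_0$ change. The claimed bound is symmetric up to constants, so take $\varepsilon_0'=\varepsilon_0+d$ with $d>0$. By the Lemma, (11) and (8), the Fisher information for $\varepsilon_0$ is $O(J_\alpha(h_0))$ along the segment. Hence $H^2\lesssim d^2J_\alpha(h_0)$, which suffices when $d\le h_0$.

When $d>h_0$, compare the two densities of $Q$. They are proportional to $(q-e)^{\alpha-1}(1-\varepsilon_1-q)^{\beta-1}$ on $(e,1-\varepsilon_1)$, for $e=\varepsilon_0$ and $e=\varepsilon_0'$. Each gives the set $\{q\le\varepsilon_0+2d\}$ mass at most $P(p\le Cd)\lesssim d^2E(d+p)^{-2}$. On the rest of the support their log-ratio is $O(d/(d+q-\varepsilon_0))$, which is bounded. Hence
$$H^2\lesssim d^2E(d+p)^{-2}\lesssim d^2J_\alpha(d+h_0).$$
Reflection handles $\varepsilon_1$.

**Lower bound, first step.** We use Pearson's moment inversion, as in Lord (1965) and Hanson (1991). Let $g_1$ be the skewness of $Q$ and $g_2$ its standardized fourth central moment. Put $A=\alpha+\beta$ and $R=\{(A+2)^2g_1^2+16(A+1)\}^{1/2}$. The formulas for beta moments give
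$$A=\frac{6(g_2-g_1^2-1)}{6+3g_1^2-2g_2},\qquad \alpha=\frac A2\Big(1-\frac{(A+2)g_1}R\Big),$$
$$\lambda=\frac R2\sqrt{\mathrm{Var}\,Q},\qquad \varepsilon_0=EQ-\frac{\lambda\alpha}A. \tag{15}$$
The denominators are positive, since $A>0$ and $g_2>g_1^2+1$ for a continuous law. Thus $\theta$ is a smooth function of $(EQ^l)_{l\le4}$ near the compact set of attainable moment vectors, and is Lipschitz on that set.

For $l\le4$, the statistic $\binom Xl/\binom nl$ lies in $[0,1]$ and has mean $EQ^l$. By (7),
$$\|\theta-\theta'\|\lesssim H:=H(P_\theta,P_{\theta'}). \tag{16}$$

**Lower bound, second step.** It remains to prove $d_0^2J_\alpha(d_0+h_0)\lesssim H^2$. By (16) and the upper bound, replacing $(\alpha',\beta')$ with $(\alpha,\beta)$ increases $H$ by at most a constant factor. We may therefore assume that the shapes agree, and then that $\varepsilon_0'=\varepsilon_0+d$ with $d\ge0$.

Put $s=d+h_0$ and $K_0=9/(1-2\bar\varepsilon)$. If $s\ge1/(4K_0)$, then $J_\alpha(s)\lesssim1$ and (16) suffices. Otherwise define
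$$\varphi(x)=\frac1{s+(y-\varepsilon_0)_+},\qquad G(q)=E_q\varphi(X).$$
For $q=\varepsilon_0+t$ with $t\ge0$, (10) gives $E_q\varphi^2\lesssim(s+t)^{-2}$. Hence $E_\theta\varphi^2+E_{\theta'}\varphi^2\lesssim J_\alpha(s)$.

We have $0\le n\{\varphi(Y)-\varphi(Y+1)\}\le\varphi(Y)\varphi(Y+1)$, with equality on the right when $Y/n\ge\varepsilon_0$. Couple $X$ and $Y$ so that $X-Y\in\{0,1\}$. Since $s\ge1/n$, we have $\varphi(Y)\varphi(Y+1)\asymp\varphi(X)^2$. If $t\ge9h_0$, Chebyshev's inequality shows that $|X/n-q|\le t/2$ with probability at least $1/2$, and on this event $Y/n\ge\varepsilon_0$. Therefore
$$0\le-G'(\varepsilon_0+t)\lesssim(s+t)^{-2}\quad(t\ge0),\qquad -G'(\varepsilon_0+t)\gtrsim(s+t)^{-2}\quad(t\ge9h_0).$$

Let $Q_w$ be the variable (1) for the parameter $(1-w)\theta+w\theta'$, $0\le w\le1$. Then $s+Q_w-\varepsilon_0\asymp s+p$ and $\partial_wQ_w=d(1-p)-(\varepsilon_1'-\varepsilon_1)p$. Also $Q_w-\varepsilon_0\ge9h_0$ when $p\ge K_0s$. Integrating over $w$ gives
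$$E_\theta\varphi-E_{\theta'}\varphi\ge cd\int_{K_0s}^{1/2}t^{\alpha-3}dt-Cd_1E(s+p)^{-1}.$$
The range of integration contains $[K_0s,2K_0s]$ and $[1/4,1/2]$. Up to constants, these two pieces dominate the parts of $J_\alpha(s)$ over $[0,K_0s]$ and $[1/2,1]$. The integral is thus $\gtrsim J_\alpha(s)$. Moreover, $E(s+p)^{-1}\lesssim J_\alpha(s)^{1/2}$. By (7) and (16),
$$dJ_\alpha(s)\lesssim(H+d_1)J_\alpha(s)^{1/2}\lesssim HJ_\alpha(s)^{1/2}.$$
This proves the claim, and reflection gives the last term of (2). ∎

***Proof of Theorem 2.*** Write $B_0+B_1$ for the right side of (3). Let $\Lambda_0$ be $\Lambda_\theta$ with both levels set to zero. Let $\psi$ be the digamma function and put $G(q)=E_q\psi(\alpha'+X)$. The beta-binomial likelihood gives
$$\partial_{\alpha'}(\Lambda_\theta-\Lambda_0)=EG(Q)-EG(p)=\int_0^1E\{\zeta\,G'(p+t\zeta)\}\,dt, \tag{17}$$
where $\zeta=\varepsilon_0(1-p)-\varepsilon_1p$. Note that $p+t\zeta\asymp p+t\varepsilon_0$.

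We have
$$G'(q)=nE(\alpha'+Y)^{-1}\asymp(q+1/n)^{-1}.$$
The lower bound is Jensen's inequality, and the upper bound follows from $E(1+Y)^{-1}\le\min\{1,1/(nq)\}$. Taking a second difference gives $G''\le-n(n-1)/(M+n)^2\le-c$.

By (8) and (9), the absolute value of (17) is at most
$$C\varepsilon_1+C\varepsilon_0\int_0^1J_{\alpha+1}\big(t(\varepsilon_0+1/n)\big)\,dt\lesssim B_0+B_1,$$
uniformly in $(\alpha',\beta')$. The same holds for the derivative in $\beta'$.

Let $\Delta=(\alpha^*-\alpha,\beta^*-\beta)$. The Kullback–Leibler divergence dominates $H^2$, so Theorem 1 and the maximizing property give
$$\|\Delta\|^2\lesssim\Lambda_0(\alpha,\beta)-\Lambda_0(\alpha^*,\beta^*)\lesssim(B_0+B_1)\|\Delta\|.$$
This is the upper bound.

For the lower bound, let $(s_0,s_1)$ be the gradient of $\Lambda_\theta$ at $(\alpha,\beta)$. The gradient of $\Lambda_0$ vanishes there, so (17) and its reflection give
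$$s_0\ge cB_0-C\varepsilon_1,\qquad s_1\ge cB_1-C\varepsilon_0.$$
By reflection we may assume $E\zeta\ge0$. Since $G'>0$ and $G''\le-c$,
$$E\{\zeta G'(p+t\zeta)\}\ge(\varepsilon_0+\varepsilon_1)\,\mathrm{Cov}\big(-p,G'(p+t\zeta)\big)\gtrsim\varepsilon_0+\varepsilon_1.$$
Thus $s_0\gtrsim\varepsilon_0+\varepsilon_1$, and consequently $|s_0|+|s_1|\gtrsim B_0+B_1$.

The Hessian of $\Lambda_\theta$ is bounded uniformly in $n$, because $\psi'$ is bounded on $[1/M,\infty)$. An interior maximizer therefore has $\|\Delta\|\gtrsim|s_0|+|s_1|$. A boundary maximizer has $\|\Delta\|\ge1/M\gtrsim B_0+B_1$. ∎

***Proof of Theorems 3 and 5.*** Let $\omega$ denote $(\alpha,\beta)$ in the BBM and $(a,b)$ in the BLM. Summing (2) over the clusters, and using A3 in the BLM, gives
$$\mathcal H^2(\theta,\theta')\asymp k\|\omega-\omega'\|^2+\Psi_0(d_0)+\Psi_1(d_1). \tag{18}$$

**Step 1: the rates.** Each $\Psi_j$ is continuous and increasing, and $\Psi_j(1)\asymp k$. By (9),
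$$\kappa^2\Psi_j(d)\le\Psi_j(\kappa d)\lesssim\kappa^\gamma\Psi_j(d),\qquad 0<\kappa\le1. \tag{19}$$
Hence $\Psi_j(r_j)\asymp1$ and $k^{-1/\gamma}\lesssim r_j\lesssim k^{-1/2}$. For $u\ge1$, the inequality $\mathcal H(\theta,\theta')\le u$ implies
$$\|\omega'-\omega\|_\infty\le Cu/\sqrt k,\qquad |\varepsilon_j'-\varepsilon_j|\le Cu^{2/\gamma}r_j. \tag{20}$$

In the BBM with $\alpha<2$, the relation $\Psi_0(r_0)\asymp1$ reads $k\min(r_0^\alpha,r_0^2h_0^{\alpha-2})\asymp1$. For $\alpha=2$ it reads $kr_0^2\log\{1+1/(r_0+h_0)\}\asymp1$, and the logarithm has order $\log(1+\min(k,n))$. For $\alpha>2$ it reads $kr_0^2\asymp1$. This proves (6).

**Step 2: counting net points.** The diameter of $\Theta$ is at most $\sqrt{2k}$, so let $1\le u\le\sqrt{2k}$. Take $\theta'\in\Theta$ in the box (20), and let $\Psi_j'$ be the functions defined at $\theta'$. We claim that
$$\Psi_j'(r_j)\lesssim u^C. \tag{21}$$

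First, $r_0+h_{n_i}(\varepsilon_0)\lesssim u^{2/\gamma}\{r_0+h_{n_i}(\varepsilon_0')\}$. Changing the level therefore multiplies each term of $\Psi_0(r_0)$ by at most $Cu^{4/\gamma}$. By (8), changing $\alpha_i$ multiplies it by at most $Cr_0^{-Cu/\sqrt k}$. This factor is $O(u^C)$, because $r_0\gtrsim k^{-1/\gamma}$ and
$$\frac u{\sqrt k}\log\sqrt k=\frac u{\sqrt k}\log u+\frac u{\sqrt k}\log\frac{\sqrt k}u\le\sqrt2\log u+1.$$
The case $j=1$ is the same, which proves (21).

Divide the box into cells with sides $\kappa/\sqrt k$ in the coordinates of $\omega$ and $\kappa r_j$ in $\varepsilon_j$. There are $O((u/\kappa)^C)$ cells. By (18), (19) and (21), two points of $\Theta$ in one cell have $\mathcal H^2\lesssim\kappa^\gamma u^C$. This is less than 1 for a suitable $\kappa=cu^{-C}$. Thus every $\mathcal H$-ball of radius $u\ge1$ contains $O(u^C)$ points of $\mathcal N$.

**Step 3: the tests.** For completeness, we verify the robustness of Suresh's test for non-identical distributions. Let the data have laws $R_i$. Choose $\theta^\circ\in\mathcal N$ with $\mathcal H(\theta,\theta^\circ)\le1$, and take $\theta'\in\mathcal N$ with $\mathcal H(\theta^\circ,\theta')\ge9(\varrho+1)$. Write $P_i,P_i'$ for the laws at $\theta^\circ,\theta'$, and put
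$$\varphi_i=\frac{P_i-P_i'}{P_i+P_i'},\qquad \Sigma=\sum_{i,x}\frac{(P_i(x)-P_i'(x))^2}{P_i(x)+P_i'(x)}\ge\mathcal H^2(\theta^\circ,\theta').$$
Then $\sum_iE_{P_i}\varphi_i=\Sigma/2$, $\sum_iE_{P_i}\varphi_i^2\le\Sigma$ and $\sum_iH^2(R_i,P_i)\le\Sigma/81$.

Since $|\varphi_i|\le1$, the triangle inequality gives $\sum_iE_{R_i}\varphi_i^2\le(10/9)^2\Sigma$. By (7) and the Cauchy–Schwarz inequality, $\sum_iE_{R_i}\varphi_i\ge\Sigma/2-19\Sigma/81\ge\Sigma/4$. Bernstein's inequality yields
$$P\{T(\theta^\circ,\theta')\le0\}\le\exp\{-\mathcal H^2(\theta^\circ,\theta')/50\}.$$
Summing over dyadic shells with Step 2 gives $P\{\mathcal D(\theta^\circ)>u\}\le Ce^{-cu^2}$ for $u\ge9(\varrho+1)$.

As $T$ is antisymmetric, $\mathcal H(\hat\theta,\theta^\circ)\le\max\{\mathcal D(\hat\theta),\mathcal D(\theta^\circ)\}=\mathcal D(\theta^\circ)$. Therefore
$$P\{\mathcal H(\hat\theta,\theta)>9\varrho+10+u\}\le Ce^{-cu^2},\qquad u\ge0. \tag{22}$$
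Together with (20), this proves the second part of Theorem 5. If the true parameter is $\theta'\in U(\theta)$, then $\varrho\le1$. Applying (20) to both $\hat\theta$ and $\theta'$, and integrating (22), proves all the upper risk bounds.

**Step 4: lower bounds.** Obtain $\theta'\in\Theta$ by moving one coordinate of $\omega$ by $\kappa/\sqrt k$, or by moving $\varepsilon_j$ by $\kappa r_j$. For a small constant $\kappa$, at least one direction stays in $\Theta$. By (18) and (19), $\mathcal H(\theta,\theta')\le C\kappa^{\gamma/2}\le1/2$.

The total variation distance between the two laws of the sample is at most $\mathcal H(\theta,\theta')$. Their minimum therefore has mass at least $1/2$. Integrating $(\hat t-t)^2+(\hat t-t')^2\ge(t-t')^2/2$ against this minimum proves the lower bounds. ∎

***Proof of Theorem 4.*** A bracket of Hellinger size $w$ is the set of densities lying between two nonnegative functions whose square roots are within $w$ in $\ell^2$. We use the following consequence of Theorem 7.4 and Lemma 4.2 of van de Geer (2000).

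> For $k$ i.i.d. observations, let $N(w,\delta)$ brackets of size $w$ cover the Hellinger ball of radius $4\delta$ about the true law in the model. Suppose that $\Phi(\delta)\ge\delta+\int_0^\delta\sqrt{\log N(w,\delta)}\,dw$, that $\Phi(\delta)/\delta^2$ is nonincreasing, and that $\sqrt k\,\delta_k^2\ge C\Phi(\delta_k)$. Then for $\delta\ge\delta_k$, the Hellinger error of the ML-estimator exceeds $\delta$ with probability at most $Ce^{-ck\delta^2}$. The constants here are universal.

Take $1\le u\le\sqrt{2k}$ and the cells of Step 2 above, with $\kappa\le c_0u^{-2/\gamma}$ for a small constant $c_0$. Fix $\theta'\in\Theta$ in a cell and put $h_j'=h_n(\varepsilon_j')$. From $h_j\le h_j'+(|\varepsilon_j-\varepsilon_j'|h_j')^{1/2}$, (20) and $r_j\le Kh_j$, we obtain
$$r_j\lesssim h_j\lesssim u^{2/\gamma}h_j'.$$
In particular, $\kappa r_j\le Cc_0h_j'$.

Write $V_0=V_{\varepsilon_0'}(x)$ and $V_1=V_{\varepsilon_1'}(n-x)$, and define $W_0,W_1$ in the same way. For small $c_0$, the resolutions throughout the cell are comparable to $h_j'$, and the corresponding functions $V$ are $O(V_j)$. By the Lemma, all laws in the cell lie between $P_{\theta'}e^{-\kappa L}$ and $P_{\theta'}e^{\kappa L}$, where
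$$L=C\sum_{j=0}^1\{r_jV_j+k^{-1/2}\log(2+V_j)\}.$$
The squared size of this bracket is at most $\kappa^2E_{\theta'}(L^2e^{\kappa L})$.

Since $V_j\le(1+W_j)/h_j'$ and $h_j'\gtrsim\kappa k^{-1/\gamma}$, we have $\kappa L\le C+Cc_0(W_0+W_1)$. For small $c_0$, (11) gives $E(e^{2\kappa L}\mid p)\lesssim1$. Apply the Cauchy–Schwarz inequality conditionally on $p$, together with (11) and $\log^4(2+V)\lesssim1+V^\gamma$. This gives
$$E(L^2e^{\kappa L}\mid p)\lesssim\frac{r_0^2}{(h_0'+p)^2}+\frac{r_1^2}{(h_1'+1-p)^2}+\frac{p^{-\gamma/2}+(1-p)^{-\gamma/2}}k.$$
By (8), (21) and $r_j\lesssim u^{2/\gamma}h_j'$, the expectation of the right side is $O(u^C/k)$.

Consequently, for $u\ge1$ and $0<w\le u$, the Hellinger ball of radius $u/\sqrt k$ is covered by $O((u^2/w)^C)$ brackets of size $w/\sqrt k$. The quoted result applies with
$$\Phi(\delta)=Ck^{-1/2}\{1+(\sqrt k\,\delta)^{3/2}\},\qquad \delta_k=C'/\sqrt k.$$
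Thus $P_\theta\{\mathcal H(\tilde\theta,\theta)>u\}\le Ce^{-cu^2}$, and (20) completes the proof. ∎

***Proof of Theorem 6.*** We drop the index $i$ from $\mu$ and write $h_j=h_{n_i}(\varepsilon_j)$.

**Upper bound.** Change the shapes first and the levels afterwards. The Lemma gives, for all $\theta''\in\Theta$,
$$\max_x|\mu_{\theta''}(x)-\mu_\theta(x)|\lesssim\sum_j|\varepsilon_j''-\varepsilon_j|+(h_0+h_1)\|\omega''-\omega\|. \tag{23}$$
The assumption on the sizes gives $h_{n_l}(\varepsilon_j)\ge h_j/M$ for all $l$. Hence $1\lesssim\Psi_j(r_j)\lesssim kr_j^2/h_j^2$, that is, $h_j/\sqrt k\lesssim r_j$. Apply (23) to $\hat\theta$ and to the true parameter $\theta'\in U(\theta)$, and use (20) and (22). Since (23) is uniform in $x$, the dependence between $\hat\theta$ and $x_i$ does not matter. The regret is $O(r_0^2+r_1^2)$.

**Lower bound.** By reflection it suffices to obtain $r_0^2$. Let $\theta'\in\Theta$ differ from $\theta$ only in $\varepsilon_0'=\varepsilon_0+d$, where $|d|=\kappa r_0$ and $\kappa$ is a small constant. Put
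$$F=(\mu_\theta-\mu_{\theta'})/d,\qquad G(q)=E_q\mu_\theta(X).$$
By (23), $|F|\le C$. The binomial family has monotone likelihood ratio, so $\mu_\theta$ is nondecreasing and $G'\ge0$.

Let $\theta_w=(1-w)\theta+w\theta'$, with corresponding variable $Q_w$. Since $E_{\theta'}\mu_{\theta'}=Ep=E_\theta\mu_\theta$,
$$E_{\theta'}F=\int_0^1E\{(1-p)G'(Q_w)\}\,dw.$$
Integration by parts against the beta density (Stein's identity) gives
$$E\{(1-p)G'(Q_w)\}\ge E\{p(1-p)\,\partial_pG(Q_w)\}=(\alpha_i+\beta_i)\,\mathrm{Cov}_{\theta_w}(p,\mu_\theta(X)).$$
By (23), the covariance is at least $\mathrm{Var}_{\theta_w}(\mu_{\theta_w}(X))-C|d|$. Moreover,
$$\mathrm{Var}_{\theta_w}(\mu_{\theta_w}(X))\ge\frac{\mathrm{Cov}_{\theta_w}(p,X/n_i)^2}{\mathrm{Var}_{\theta_w}(X/n_i)}\ge\{(1-2\bar\varepsilon)\mathrm{Var}\,p\}^2.$$
Hence $E_{\theta'}F\ge c$ for small $\kappa$.

Let $\Pi$ be the minimum of the two laws of the whole sample. Its mass is at least $1-C\kappa^{\gamma/2}$. For small $\kappa$ we therefore have $\theta'\in U(\theta)$ and $\int F(x_i)\,d\Pi\ge c/2$. For every forecast,
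$$\mathcal R_\theta(\hat p_i)+\mathcal R_{\theta'}(\hat p_i)\ge\frac{d^2}2\int F(x_i)^2\,d\Pi\ge\frac{c^2d^2}8\gtrsim r_0^2.\qquad∎$$

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 273–325.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*, 68, 39–49.

Hall, P. and Wang, J. Z. (2005). Bayesian likelihood methods for estimating the end point of a distribution. *J. R. Statist. Soc. B*, 67, 717–729.

Hanson, B. A. (1991). *Method of Moments Estimates for the Four-Parameter Beta Compound Binomial Model and the Calculation of Classification Consistency Indexes*. ACT Research Report 91-5.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

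Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 38–53.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Leng, X., Peng, L., Wang, X. and Zhou, C. (2019). Endpoint estimation for observations with normal measurement errors. *Extremes*, 22, 71–96.

Lord, F. M. (1965). A strong true-score theory, with applications. *Psychometrika*, 30, 239–270.

Pashkevich, M. and Kharin, Yu. S. (2004). Robust estimation and forecasting for beta-mixed hierarchical models of grouped binary data. *SORT*, 28(2).

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika*, 72, 67–90.

Suresh, A. T. (2020). Robust hypothesis testing and distribution estimation in Hellinger distance. arXiv:2011.01848.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

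Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. 36th International Conference on Machine Learning*.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.*, 43, 113–122.
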